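# ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION WITHIN A POLYLOGARITHMIC FACTOR IN EVERY Q-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null-space model of orthogonal nonnegative matrix factorization (ONMF) in an arbitrary Q-norm, a class that contains the spectral norm and the Schatten $p$-norms with $p\ge2$. For any rational matrix and any inner dimension $r$, a randomized algorithm computes a polynomial-size list of factorizations with inner dimension exactly $r$. For every Q-norm, some member of the list is within a factor $O(\ln^2 2r)$ of the global optimum. The expected running time is polynomial when semidefinite programs and spectral decompositions count as exact steps. No separation or noise assumption is needed. Conversely, every constant factor is NP-hard in the spectral norm, and a single factorization cannot replace the list.

**Key words.** Orthogonal nonnegative matrix factorization, null space, spectral norm, majorization, approximation algorithm.

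**MSC codes.** 15A23, 15A60, 68W25, 90C22

## 1. Introduction

Let $A\in\mathbb R_+^{m\times n}$ and $0<r<n$. ONMF approximates $A$ by $BC^\top$, where $B\ge0$ and
$$C\in\mathbb O_+^{n\times r}=\{C\in\mathbb R^{n\times r}_+\mid C^\top C=I\}.$$
Each column of $A$ is thus fitted by a point on one of $r$ rays. Chen, Li and Luo [8] showed that the orthogonal complements of these matrices $C$ form the set
$$\Omega=\{Z\in\mathbb R^{n\times(n-r)}\mid Z^\top Z=I,\ ZZ^\top\le I\text{ entrywise}\}.$$
The choice $B=AC$ is optimal in every unitarily invariant norm, and $A-ACC^\top$ has the same nonzero singular values as $AZ$. We therefore consider
$$\min\ \|AZ\|_Q\qquad\text{subject to}\quad Z\in\Omega. \tag{1.1}$$
Here $\|\cdot\|_Q$ is a *Q-norm*: its square is a symmetric gauge function of the squared singular values [4, Chapter IV].

Without the sign constraint, the Eckart–Young–Mirsky theorem solves (1.1) for all these norms at once. We ask how much of this survives the constraint. The choice of norm matters for noisy data. The perturbation bound in [8, Theorem 2.4] involves the Frobenius norm of the noise. For standard Gaussian noise this is of order $\sqrt{mn}$, whereas the spectral norm is of order $\sqrt m+\sqrt n$. That bound also requires a global minimizer, while the algorithm in [8] is only shown to reach a stationary point.

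Charikar and Hu [7] obtained a constant factor in the Frobenius norm by a reduction to weighted $k$-means. They asked whether a constant factor is possible in other norms, such as the spectral norm. For clustering in that norm, the usual method projects onto $r$ singular vectors and then minimizes the Frobenius norm, which loses a factor of order $\sqrt r$; see [2, 11]. Sinop [13] proved a dimension-free $O(\sqrt{\mathrm{OPT}})$ bound for clustering matrices with orthonormal rows, but it is not a relative error bound. Minimum-norm clustering [6] treats symmetric norms of the residual lengths, which ignore the directions of the residuals.

In ONMF, even the position of a point on its ray must be chosen globally. Let $u,u_1,\dots,u_r$ be distinct coordinate vectors, and fit the columns $u+2u_f$ by the rays through $u+u_f$. Unit coefficients leave a residual of spectral norm $1$. The best fit of each column separately leaves a residual of spectral norm $\sqrt{r+1}/2$.

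Our contributions are the following.

- For rational $A$, we compute a polynomial-size list in $\Omega$ such that every $Z^*\in\Omega$ is matched by a member $Z$ with
$$\sum_{i\le k}\sigma_i^2(AZ)\le O(\ln^4 2r)\sum_{i\le k}\sigma_i^2(AZ^*)\qquad\text{for all }k. \tag{1.2}$$
This solves (1.1) within a factor $O(\ln^2 2r)$ in every Q-norm (Theorem 5.2).
- We deduce a perturbation bound in every Q-norm for the computed null-space projector, when the noiseless matrix has rank $r$ and an exact ONMF (Corollary 5.3).
- We answer the spectral-norm question of [7] for this model in the negative, unless P $=$ NP. We also show that a single factorization may have to lose a power of $r$ in one of two norms (Theorem 6.2).

Throughout, semidefinite programs (SDPs) of polynomial size and spectral decompositions are treated as exact polynomial-time steps.

The algorithm starts from a fractional factorization with $r+j$ rays and reduces $j$ in rounds. Each round collects rays whose columns can be moved elsewhere. If it collects many more than $j$, it deletes $j$ of them and stops. Otherwise, the mass on the collected rays can be refitted with about $j/2$ fewer rays. The cost of refitting involves only a small fraction of the current error, so the errors of the rounds essentially add instead of multiplying.

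Section 2 introduces fractional factorizations. Section 3 gives the refitting procedure, and Section 4 proves the structure theorem behind a round. Section 5 presents the algorithm, and Section 6 the lower bounds.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\preceq$ for the semidefinite order. For $S\succeq0$, $\|S\|_{(k)}$ is the sum of its $k$ largest eigenvalues. We put $\ell=\lceil4\ln 2r\rceil$. All implied constants are absolute.

## 2. Fractional factorizations

This section defines two quantities, the error and the radius, and shows in Lemma 2.2 that together they control randomized rounding.

Until Theorem 5.2, $A=[a_1,\dots,a_n]$ has $r$ rows and entries of arbitrary sign. We fix a *profile* $\lambda_1\ge\dots\ge\lambda_r>0$ and define
$$\Lambda_k=\lambda_1+\dots+\lambda_k,\qquad \mathcal N(S)=\max_{k\le r}\|S\|_{(k)}/\Lambda_k .$$
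The function $\mathcal N$ is monotone and subadditive on positive semidefinite matrices, and $\mathcal N(\lambda_rI)\le1$.

Let $\Psi$ consist of the functions $\psi(u)=(u-t)_+$ with $t=\lambda_k$, where $k\le r$ is a power of two. Then $|\Psi|\le\ell$. Write $\psi(\lambda)=\sum_i\psi(\lambda_i)$. Since $\operatorname{tr}\psi(S)=\max_{0\le k\le r}(\|S\|_{(k)}-kt)$,
$$\mathcal N(S)\le E\quad\Longrightarrow\quad\operatorname{tr}\psi(S/E)\le\psi(\lambda). \tag{2.1}$$

A *family* $\mathcal X$ is a finite list of pairs $(x,e)$ with mass $x>0$ and $e\in\mathbb R^r$. Its *matrix* is $S=\sum xee^\top$, and its *error* is $\mathcal N(S)$. Let $\Gamma_\rho(\mathcal X)$ be the least $\eta\ge0$ such that
$$\sum x\,\psi(|e|^2/\rho^2)\le\eta\,\psi(\lambda)\qquad\text{for all }\psi\in\Psi, \tag{2.2}$$
or $\infty$ if there is none. The family has *radius* at most $\rho$ if $\Gamma_\rho\le1$. For $\lambda\equiv1$, the error is $\|S\|_2$ and the radius is $\max|e|$.

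The map $e\mapsto\psi(|e|^2)$ is convex, and $\psi(su)\le s\psi(u)$ for $0\le s\le1$. In particular,
$$\Gamma_{s\rho}\le s^{-2}\Gamma_\rho\qquad(s\ge1). \tag{2.3}$$
Multiplying masses by at most $\kappa$ multiplies $\Gamma_\rho$ by at most $\kappa$. The error, $\Gamma_\rho$ and, by (2.3), the squared radius are subadditive under unions.

**Lemma 2.1.** *Call a family $\Sigma$-bounded if its matrix is $\preceq\Sigma$ and each of its vectors satisfies $ee^\top\preceq\Sigma$. Such a family has squared radius at most $\mathcal N(\Sigma)$.*

*Proof.* Let $E=\mathcal N(\Sigma)$, which we may assume positive. Write $e=\Sigma^{1/2}u$ with $u$ in the range of $\Sigma$. Then $|u|\le1$ and $\sum xuu^\top\preceq I$. We have
$$|e|^2/E-t\le u^\top(\Sigma/E-tI)u\le u^\top\psi(\Sigma/E)u.$$
Take positive parts, sum with the masses, and use (2.1). ∎

In particular, a family with unit masses has squared radius at most its error. Applying this to the scaled eigenvectors of matrices $S_f\succeq0$ gives
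$$\mathcal N\Big(\sum_fS_f\Big)\le E\quad\Longrightarrow\quad\sum_f\operatorname{tr}\psi(S_f/E)\le\psi(\lambda). \tag{2.4}$$

Let $F$ index a finite set of *centers* $b_f\in\mathbb R^r$. The null center $b_0=0$ is always available and is never counted. An *atom* $(i,f,x,\theta)$, with $\theta\ge0$, places mass $x$ of column $i$ at $\theta b_f$. Its residual is $e=a_i-\theta b_f$.

A *plan* for $\mu\in[0,1]^n$ is a finite list of atoms in which column $i$ has total mass $\mu_i$. We regard it as the family of its pairs $(x,e)$. A plan is *full* if $\mu\equiv1$, and *hard* if in addition each column has one atom.

Atoms with the same $i$ and $f$ can be merged by averaging $\theta$ with respect to mass. By convexity this increases neither $S$ nor $\Gamma_\rho$. In the variables $x$ and $u=x\theta$, an atom contributes
$$\frac{(xa_i-ub_f)(xa_i-ub_f)^\top}{x}\qquad\text{and}\qquad\Big(\frac{|xa_i-ub_f|^2}{x\rho^2}-tx\Big)_+$$
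to $S$ and to (2.2), respectively. For fixed centers, upper bounds on the error and on $\Gamma_\rho$ are therefore SDP constraints.

**Lemma 2.2.** *Let $X_i\succeq0$ be independent, finitely valued random matrices of order $r$. Suppose that $\mathcal N(\sum\mathbb EX_i)\le E$ and $\sum\mathbb E\operatorname{tr}\psi(X_i/G)\le\psi(\lambda)$ for all $\psi\in\Psi$. Then $\mathcal N(\sum X_i)=O(E+G\ell)$ with probability at least $9/10$.*

*Proof.* We use the matrix Chernoff bound [14] in the following form. If independent positive semidefinite matrices of order $r$ have norms at most $1/\ell$ and their expected sum is $\preceq I$, then their sum is $\preceq6I$ except with probability at most $r2^{-6\ell}\le1/(20\ell)$.

Fix a power of two $k\le r$, and let $t=\lambda_k$. Split $X_i$ into $X_i'=G\psi(X_i/G)$ and $X_i''=X_i-X_i'$, so that $0\preceq X_i''\preceq GtI$. Since $\psi(\lambda)\le\Lambda_k$, Markov's inequality gives $\sum\operatorname{tr}X_i'\le20\ell G\Lambda_k$, except with probability $1/(20\ell)$.

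Put $\Sigma=\sum\mathbb EX_i+\ell GtI$. The Chernoff bound for $\Sigma^{-1/2}X_i''\Sigma^{-1/2}$ gives $\sum X_i''\preceq6\Sigma$. As $kt\le\Lambda_k$, we obtain
$$\Big\|\sum X_i\Big\|_{(k)}\le(6E+26G\ell)\Lambda_k.$$
Take a union bound over the powers of two. The other values of $k$ cost a factor of two. ∎

Let each column of a full plan independently choose an atom, with probability equal to its mass. By Lemma 2.2, a plan of error $E$ and radius $\rho$ is *rounded* in this way to a hard plan of error $O(E+\rho^2\ell)$. We repeat each random step until its stated outcome occurs.

## 3. Refitting with few new centers

Suppose that some mass can be fitted by known centers together with $\beta$ unknown ones. Theorem 3.2 fits it with only slightly more than $\beta$ new centers. We first prove a variant of the barrier lemma of Batson, Spielman and Srivastava [3]. It combines ideas from the extensions to higher rank [10] and to bounds in terms of the trace [9].

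**Lemma 3.1.** *Let $0<\varepsilon<1$ and $K=\sum_kc_kc_k^\top$ with $\operatorname{tr}K\le\nu$. Let $X_k\succeq0$ have order $d$, where $1\le d\le2\nu$, and let $\sum X_k\preceq I$. One can compute weights $s_k\ge0$, at most $T=\lceil\nu/(1-\varepsilon)^2\rceil$ of them nonzero, such that*
$$\sum s_kc_kc_k^\top\succeq K-(1-\varepsilon)I,\qquad\sum s_kX_k\preceq(6/\varepsilon)I.$$

*Proof.* Assume $K\ne0$. Start with $M=\nu I/(1-\varepsilon)$ and $N=(2d/\varepsilon)I$. We maintain
$$M,N\succ0,\qquad\operatorname{tr}KM^{-1}\le1-\varepsilon,\qquad\operatorname{tr}N^{-1}\le\varepsilon/2.$$
In one step, put $M_1=M-K\succ0$ and $N_1=N+(2/\varepsilon)I$. Let $p=\operatorname{tr}K(M_1^{-1}-M^{-1})$ and $q=\operatorname{tr}(N^{-1}-N_1^{-1})$, and define
$$l_k=\frac{c_k^\top M_1^{-1}KM_1^{-1}c_k}{p}-c_k^\top M_1^{-1}c_k,\qquad u_k=\frac{\operatorname{tr}X_kN_1^{-2}}{q}+\operatorname{tr}X_kN_1^{-1}.$$
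Let $\kappa_i$ be the eigenvalues of $M^{-1}K$. Then $p=\sum\kappa_i^2/(1-\kappa_i)$, and the Cauchy–Schwarz inequality gives $p^2\le\sum\kappa_i^3/(1-\kappa_i)^2$. Hence
$$\sum_kl_k=\frac{p+\sum\kappa_i^3/(1-\kappa_i)^2}{p}-\sum\kappa_i-p\ge\varepsilon.$$
Also $q\ge(2/\varepsilon)\operatorname{tr}N_1^{-2}$, so $\sum u_k<\varepsilon$. Choose $k$ with $l_k>u_k$, and replace $M$ and $N$ by
$$M_1+c_kc_k^\top/l_k\qquad\text{and}\qquad N_1-X_k/l_k.$$

By the Sherman–Morrison formula, $\operatorname{tr}KM^{-1}$ is unchanged. The matrix $H=N_1^{-1/2}X_kN_1^{-1/2}/l_k$ has trace less than one, so $0\prec(I-H)^{-1}\preceq I+H/(1-\operatorname{tr}H)$. Thus the new value of $\operatorname{tr}N^{-1}$ is at most $\operatorname{tr}N_1^{-1}+q$, which is the old value.

After $T$ steps, divide the accumulated weights by $T$. The inequalities $M\succ0$ and $N\succ0$ give the two claims. ∎

**Theorem 3.2.** *Let $0<\varepsilon\le1/10$, $0<\delta\le1$, $\Delta\ge1$, $\rho,\eta>0$, an integer $\beta\ge0$, centers $F_0$, and masses $\mu_i\in\{0\}\cup[\delta,1]$ be given. Suppose that $\mu$ has a plan of error at most $\Delta$ such that:*

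- *each column either uses only $F_0\cup\{0\}$, or has one atom, with $\theta>0$, on one of at most $\beta$ further centers;*
- *the atoms of the columns of the first kind satisfy $\Gamma_\rho\le\eta$.*

*Then one can compute at most $(1+5\varepsilon)\beta+1$ new centers and a plan $\mathcal X_1\cup\mathcal X_2$ for $\mu$ on these centers and $F_0$. Its error is $O(\Delta/\varepsilon^2)$. Moreover, $\Gamma_\rho(\mathcal X_1)\le\eta/\varepsilon$, and $\mathcal X_2$ has squared radius $O(\Delta/(\delta\varepsilon^3))$.*

*Proof.* Ignore columns with $\mu_i=0$, and put $p_i=\sqrt{\mu_i}\,a_i$. Plans for $\mu$ correspond to full plans for the $p_i$ with the same matrix: divide masses by $\mu_i$ and multiply coefficients by $\sqrt{\mu_i}$. We work with the $p_i$, but evaluate $\Gamma_\rho$ in the original scaling.

*Step 1: a relaxation.* Admit every $p_k$ as an additional center, with a variable $y_k\ge0$, as in the linear relaxation of facility location. Find a plan of error at most $2\Delta$ whose atoms on $F_0\cup\{0\}$ satisfy $\Gamma_\rho\le\eta$, and whose masses on the $p_k$ satisfy
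$$x_{ik}\le y_k,\qquad\sum y_k\le\beta.$$

This SDP is feasible. Write the columns on one unknown center as $p_i=u_ib+g_i$, scaled so that $\sum u_i^2=1$. For $i,k$ in this group take $x_{ik}=y_k=u_k^2$ and $\theta_{ik}=u_i/u_k$. These atoms contribute
$$\sum_{i,k}(u_kg_i-u_ig_k)(u_kg_i-u_ig_k)^\top\preceq2\sum_ig_ig_i^\top.$$
The hypothesis is not used again.

Let $\Sigma$ be the matrix of the computed plan plus $\lambda_rI$, so that $\mathcal N(\Sigma)\le3\Delta$. Change coordinates so that $\Sigma=I$.

Let $J$ be the set of columns with mass at least $1-\varepsilon$ on the centers $p_k$. A column outside $J$ keeps only its atoms on $F_0\cup\{0\}$, rescaled by at most $1/\varepsilon$. This defines $\mathcal X_1$. A column in $J$ keeps only its other atoms, rescaled by at most $1/(1-\varepsilon)$. We may assume $J\ne\emptyset$.

*Step 2: reduction of dimension.* Let $X_k=\sum_{i\in J}x_{ik}e_{ik}e_{ik}^\top$, so that $\sum X_k\preceq2I$. Rescale the center $p_k$ to a vector $b_k$ for which $\sum_ix_{ik}\theta_{ik}^2$ is $1$ or $0$. Put
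$$c_k=(x_{ik}\theta_{ik})_{i\in J},\qquad K=\sum c_kc_k^\top.$$
Since $|c_k|^2\le y_k/(1-\varepsilon)$, we have $\operatorname{tr}K\le\nu:=\beta/(1-\varepsilon)$. Expanding the squares shows that, for all real $\xi_i$ and $\zeta_k$,
$$\xi^\top(I-K)\xi\le\sum_{i,k}x_{ik}(\xi_i-\theta_{ik}\zeta_k)^2. \tag{3.1}$$
Equality holds for $\zeta_k=c_k^\top\xi$, so $K\preceq I$.

Let $P=[p_i]_{i\in J}$. Taking $\xi=P^\top z$ and $\zeta_k=b_k^\top z$ in (3.1) gives $P(I-K)P^\top\preceq2I$. Let $V$ be spanned by the eigenvectors of $K$ with eigenvalues above $1/2$, and let $\Pi$ be the orthogonal projector onto $U=PV$. The projector onto $V^\perp$ is $\preceq2(I-K)$. Hence
$$\dim U\le2\nu,\qquad\|(I-\Pi)P\|_2^2\le4. \tag{3.2}$$
If $U=\{0\}$, we place the columns of $J$ on the null center, and the bounds at the end of Step 4 hold. Assume $U\neq\{0\}$.

*Step 3: choice of centers.* Apply Lemma 3.1 to the $c_k$ and to the matrices $\Pi X_k\Pi/2$ on $U$. Take the vectors $\Pi b_k$ with $s_k>0$ as new centers. We claim that the columns $\Pi p_i$, $i\in J$, have a plan on them with matrix $\preceq14\varepsilon^{-2}I$.

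The matrices of such plans form a convex set. If the claim fails, separation gives $W\succeq0$, supported on $U$ and of trace one, with $\operatorname{tr}WS\ge14\varepsilon^{-2}$ on that set. Let $\phi(q)$ be the distance from $q$ to the union of $\{0\}$ and the new rays, in the seminorm $|q|_W=(q^\top Wq)^{1/2}$. With $\xi_i=\phi(p_i)$, the infimum of $\operatorname{tr}WS$ equals $|\xi|^2$.

The function $\phi$ is positively homogeneous and $1$-Lipschitz, so
$$|\xi_i-\theta_{ik}\phi(b_k)|\le|e_{ik}|_W.$$
By (3.1), $\xi^\top(I-K)\xi\le2$. If $s_k>0$, then $\phi(b_k)=0$, and the Cauchy–Schwarz inequality gives $(c_k^\top\xi)^2\le\operatorname{tr}WX_k$. Therefore
$$\varepsilon|\xi|^2\le\xi^\top(I-K)\xi+\sum s_k(c_k^\top\xi)^2\le2+12/\varepsilon.$$
This yields $|\xi|^2\le13\varepsilon^{-2}$, a contradiction. The claimed plan is found by an SDP.

*Step 4: removal of long residuals.* The matrix of this plan has trace at most $28\nu\varepsilon^{-2}\le32\beta\varepsilon^{-2}$. So at most $\varepsilon\beta$ columns have mean squared residual above $32\varepsilon^{-3}$. Give each of them its own center $p_i$, with zero residual.

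Every other column keeps its atoms of squared length at most $64\varepsilon^{-3}$, rescaled by at most two. Use these atoms for $p_i$ in place of $\Pi p_i$. This defines $\mathcal X_2$.

By (3.2), the matrix of $\mathcal X_2$ is $\preceq57\varepsilon^{-2}I$, and its squared lengths are at most $65\varepsilon^{-3}$. In the original coordinates and scaling, its matrix is $\preceq57\varepsilon^{-2}\Sigma$, and it is $65\delta^{-1}\varepsilon^{-3}\Sigma$-bounded. Lemma 2.1 gives the radius. The number of new centers is at most
$$\lceil\beta/(1-\varepsilon)^3\rceil+\varepsilon\beta\le(1+5\varepsilon)\beta+1.\qquad∎$$

## 4. Structure of the surplus centers

We next show that surplus centers can be refitted (Theorem 4.3) or deleted (Lemma 4.4). Both proofs let a column copy the assignment of another column in its cluster, as in the analysis of local search in [1]. In ONMF, copying a column with a smaller coefficient magnifies the residual. We therefore work with prefixes of a cluster, ordered by decreasing coefficient.

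### 4.1. Copying within a cluster

Fix a hard plan of error at most $\gamma^2$, called the *reference*, and write it as $a_i=w_ib_c^*+g_i$. By Lemma 2.1 its radius is at most $\gamma$. *Cluster* $c$ consists of the columns on $b_c^*$ with $w_i>0$.

A *target* $\tau$ of cluster $c$ has a center $f$, a mass $x_\tau>0$, a scale $w_\tau>0$, and an offset
$$d_\tau=w_\tau b_c^*-\theta_\tau b_f,\qquad\theta_\tau\ge0.$$
A column $i$ of the cluster with $w_i\le w_\tau$ may *send* mass $x$ to $\tau$. This creates the atom $(i,f,x,\theta_\tau w_i/w_\tau)$, whose residual is $g_i+(w_i/w_\tau)d_\tau$. The *load* of $\tau$ is the sum of $xw_i^2$ over all mass sent to it, divided by $x_\tau w_\tau^2$. A set $\mathcal T$ of targets is regarded as the family of pairs $(x_\tau,d_\tau)$.

**Lemma 4.1.** *Let a plan $\mathcal X$ consist of atoms created from $\mathcal T$ with loads at most $\kappa$, and possibly of atoms with residual $g_i$. Then, for all $\rho>0$,*
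$$\operatorname{error}(\mathcal X)\le2\gamma^2+2\kappa\operatorname{error}(\mathcal T),\qquad\Gamma_{\gamma+\rho}(\mathcal X)\le\frac{\gamma}{\gamma+\rho}+\kappa\,\Gamma_\rho(\mathcal T).$$

*Proof.* Each residual has the form $e=g_i+sd_\tau$, with $s=w_i/w_\tau\le1$ or $s=0$. We have $ee^\top\preceq2g_ig_i^\top+2s^2d_\tau d_\tau^\top$ and, by convexity,
$$\psi\Big(\frac{|e|^2}{(\gamma+\rho)^2}\Big)\le\frac{\gamma}{\gamma+\rho}\,\psi\Big(\frac{|g_i|^2}{\gamma^2}\Big)+s^2\psi\Big(\frac{|d_\tau|^2}{\rho^2}\Big).$$
Sum both inequalities with the masses. ∎

Let $\mathcal P$ be a plan of error at most $E$ and radius at most $\rho$, with unit mass on every column of the clusters considered. For an atom $(i,f,x,\theta)$ of $\mathcal P$ in cluster $c$, with residual $e$, put
$$\omega=xw_i^2,\qquad v=(e-g_i)/w_i=b_c^*-(\theta/w_i)b_f.$$
We call $\omega$ its *weight*. The matrix $\Sigma_0=\sum\omega vv^\top$ satisfies $\mathcal N(\Sigma_0)\le2E+2\gamma^2$. The plan supplies two kinds of targets.

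- Each *atom* is a target with mass $x$, scale $w_i$ and offset $e-g_i$. These targets have matrix $\Sigma_0$ and, by convexity, radius at most $\rho+\gamma$.
- Let $Q$ be a set of atoms in one cluster and on one center, and let $\bar v$ be the $\omega$-weighted mean of their vectors $v$. For $W>0$, the *lump* of $Q$ at scale $\sqrt W$ has mass one and offset $d=\sqrt W\,\bar v$. It satisfies
$$dd^\top\preceq\frac{W}{\omega(Q)}\sum_Q\omega vv^\top. \tag{4.1}$$

Number the columns of a cluster so that $w_1\ge w_2\ge\cdots$. The *prefix* $P_s$ consists of the atoms of the first $s$ columns. Its weight is $W_s=w_1^2+\dots+w_s^2$.

**Lemma 4.2.** *Let $J$ be a set of indices in a cluster. For each $s\in J$, let a mass $x_s$ and a forbidden subset of $P_s$ of weight at most $W_s/2$ be given. Suppose that*
$$\sum_{u\in J,\,u\le s}x_uw_u^2\le\kappa W_s\qquad(s\in J).$$
*Then each $s\in J$ can send its mass to unforbidden atoms of $P_s$ so that all loads are at most $16\kappa$.*

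*Proof.* Lay out the atoms of column $s$ as intervals of length $\omega$ that fill $(W_{s-1},W_s]$. Each $s\in J$ spreads its mass uniformly over the unforbidden part of $[W_s/4,W_s]$, which has length at least $W_s/4$.

A location $y$ receives weight only from indices $s\in J$ with $y\le W_s\le4y$. If $s^+$ is the largest of them, the received density is at most $(4/y)\kappa W_{s^+}\le16\kappa$. ∎

### 4.2. Refitting and deletion

**Theorem 4.3.** *Suppose that there is a hard plan of error at most $1$ with at most $r$ centers. Let $\mathcal P$ be a full plan on $F$, where $|F|=r+j$, with error at most $E$ and radius at most $\rho$. Assume $E\ge1$, $0<\delta\le1/2$ and $\rho\ge\max\{1/\delta,\sqrt{10E}\}$. For every $Y\subseteq F$ there is an integer $\beta\ge0$ with the following properties.*

*(i) The masses that $\mathcal P$ places on $Y$ have a plan with the two properties listed in Theorem 3.2, for $F_0=F\setminus Y$ and $\beta$ further centers. Its error is at most $2+480\delta E$, and its atoms satisfy $\Gamma_{\rho+2}\le33\delta$.*

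*(ii) There is a set $D\subseteq F\setminus Y$ with*
$$|D|\ge j+\beta-\Big(1+\frac1{2080}\Big)|Y|$$
*such that the following holds. If each column $i$ of some set is given a center $h(i)\in D$, then these columns, with unit masses, have a plan on $F$ in which no $i$ uses $h(i)$. Its error and squared radius are at most $L=c_1(\rho^2+E/\delta)$, where $c_1$ is an absolute constant.*

*Proof.* Take the given hard plan as the reference, with $\gamma=1$. Put $\Sigma=\Sigma_0+\lambda_rI$, so that $\mathcal N(\Sigma)\le5E$. In both parts, columns with $w_i=0$ go to the null center and have residual $g_i$.

Call an index $s$ of a cluster *dominated* if one center of $F\setminus Y$ carries weight greater than $W_s/2$ in $P_s$. Call it *touched* if the centers of $Y$ together carry weight greater than $\delta W_s$ in $P_s$. Let $s_0$ be the largest index that is dominated or touched, or $0$ if there is none. A cluster is *open* if $s_0>0$ and $s_0$ is touched. Let $\beta$ be the number of open clusters.

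(i) An open cluster receives $b_c^*$ as a further center, and its columns have residuals $g_i$.

In any other cluster with $s_0>0$, the index $s_0$ is dominated and not touched. Form the lump, at scale $\sqrt{W_{s_0}}$, of the atoms of $P_{s_0}$ on the dominating center. The columns $s\le s_0$ send their mass on $Y$ to this lump. Its load is at most $\delta$.

In every cluster that is not open, the columns $s>s_0$ send their mass on $Y$ by Lemma 4.2, with the atoms on $Y$ forbidden. These indices are not touched, so the loads are at most $16\delta$.

By (4.1), the lumps are $2\Sigma$-bounded, and their squared radius is at most $10E\le\rho^2$. Thus all targets together have error at most $15E$ and $\Gamma_{\rho+1}\le2$. Lemma 4.1 with $\kappa=16\delta$ proves (i).

(ii) We first show that in almost every open cluster the columns $s\le s_0$ can all be placed on $Y$. Use coordinates in which $\Sigma=I$, and let $\Pi$ project orthogonally onto the span of the centers in $Y$. For an open cluster $c$, let $Q_c$ be the set of atoms of $P_{s_0}$ on $Y$. Then
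$$\sum_c\sum_{Q_c}\omega|\Pi v|^2\le|Y|.$$
Call $c$ *exceptional* if its inner sum exceeds $2080$. At most $|Y|/2080$ clusters are exceptional.

On $Q_c$, the vector $(I-\Pi)v=(I-\Pi)b_c^*$ is constant. Since $\Sigma_0\preceq I$, it follows that $\omega(Q_c)|(I-\Pi)b_c^*|^2\le1$. Hence an open cluster that is not exceptional satisfies $\sum_{Q_c}\omega|v|^2\le2081$. The set $Q_c'$ of its atoms in $Q_c$ with $|v|^2\le4162/\omega(Q_c)$ therefore has weight at least $\omega(Q_c)/2>\delta W_{s_0}/2$.

We now give every cluster an index $s_1$ and, if $s_1>0$, *head targets* of total mass one.

- If $c$ is open and not exceptional, let $s_1=s_0$. Each atom of $Q_c'$ gives a head target with mass $\omega/\omega(Q_c')$, scale $\sqrt{W_{s_1}}$ and offset $\sqrt{W_{s_1}}\,v$.
- Otherwise, let $s_1$ be the largest dominated index, or $0$. If $s_1>0$, the head target is the lump, at scale $\sqrt{W_{s_1}}$, of the atoms of $P_{s_1}$ on the dominating center. We call that center *protected*.

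By the preceding estimates and (4.1), the head targets are $(4162/\delta)\Sigma$-bounded. At most $r-\beta+|Y|/2080$ centers are protected. Let $D$ consist of the unprotected centers of $F\setminus Y$. It has the stated size.

A column $s\le s_1$ sends its mass to the head targets in proportion to their masses. Their centers lie outside $D$, and their loads are at most one. An index $s>s_1$ is not dominated, so Lemma 4.2 applies with $\kappa=1$ and with the atoms on $h(s)$ forbidden.

All targets together have error and squared radius $O(\rho^2+E/\delta)$. Lemma 4.1 and (2.3) complete the proof. ∎

The next lemma handles the conflict that arises when columns of one deleted center would move to another deleted center.

**Lemma 4.4.** *Let $\mathcal H$ be a hard plan on $F$ of error at most $G$. Let $h(i)$ be the center of column $i$, with $h(i)=0$ if its coefficient is zero. Let $Y\subseteq F$, and let $\mathcal Q$ be a plan on $F$, with unit masses, for the columns with $h(i)\in Y$. Suppose that no $i$ uses $h(i)$ in $\mathcal Q$, and that $\mathcal Q$ has error and squared radius at most $G$.*

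*Then, in expected polynomial time, one can delete at least $|Y|/520$ centers and find a full plan on the others with error and squared radius $O(G)$.*

*Proof.* Use $\mathcal H$ as the reference, and take the targets from $\mathcal Q$. Mark each center of $Y$ independently with probability $p=1/130$.

For $f\in Y$ with a nonempty cluster, let $f'\ne f$ be a center, possibly null, that carries the largest weight in this cluster. Denote that weight by $M$. Call $f$ *good* if

- $f$ is marked and $f'$ is not, and
- marked centers carry at most half of the weight of every prefix with $W_s>M$.

A center with an empty cluster is good whenever it is marked.

For $u\ge1$, let $s$ be the last index with $2^{u-1}M<W_s\le2^uM$, if there is one. If the prefix condition fails in this range, the marked weight in $P_s$ exceeds $2^{u-2}M$. This weight has mean at most $2^{u-3}M$ and variance at most $p2^uM^2$. By Chebyshev's inequality, the failure has probability at most $64p2^{-u}$.

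These events and the mark of $f'$ are independent of the mark of $f$, because $f$ carries no atom of its own cluster. Thus $f$ is good with probability at least $p(1-65p)=1/260$. Consequently, at least $|Y|/520$ centers are good with probability at least $1/520$.

Delete the good centers. In the cluster of a good center $f$, the columns with $W_s\le M$ go to the lump of all its atoms on $f'$, at scale $\sqrt M$. The later columns use Lemma 4.2, with marked centers forbidden. All other columns keep their atoms of $\mathcal H$.

The loads are at most $16$. By (4.1) and Lemma 2.1, the targets have error and squared radius $O(G)$. Lemma 4.1 and (2.3) give the result. ∎

## 5. An approximation algorithm

We first treat a fixed profile and then enumerate the profiles.

### 5.1. A fixed profile

Let $\mathcal H$ be a hard plan on $F$, with $h$ as in Lemma 4.4. Let $j=|F|-r$ and $Y\subseteq F$, and take $L$ from Theorem 4.3(ii). The following SDP looks for further centers whose columns can be moved.

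Its unknowns are numbers $z_f\in[0,1]$, with $z_f=0$ on $Y\cup\{0\}$, and a plan on $F$ for the masses $\mu_i=z_{h(i)}$ in which no $i$ uses $h(i)$. Let $S_f$ be the matrix of the atoms with $h(i)=f$. The constraints are
$$\begin{gathered}\sum_fz_f\ge j/4,\qquad\text{error}\le L,\qquad\text{radius}\le\sqrt L,\\ \sum_f\operatorname{tr}(S_f/L-tz_fI)_+\le\psi(\lambda)\quad\text{for all }\psi=(\cdot-t)_+\in\Psi.\end{gathered} \tag{5.1}$$
The last constraint limits the effect of moving one whole cluster. A constraint with a similar purpose is used for fair clustering in [12].

Given a solution, select each $f$ independently with probability $z_f$, and divide the masses of its columns by $z_f$. Suppose that $j\ge64$.

- By Chebyshev's inequality, at least $j/8$ centers are selected, except with probability $1/4$.
- By Lemma 2.2, the plan for their columns has error $O(L\ell)$, except with probability $1/10$.
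- By Markov's inequality for each $\psi$, it has $\Gamma_{\sqrt L}\le10\ell$, except with probability $1/10$. Its squared radius is then $O(L\ell)$.

A selection with these three properties is called a *batch*.

**Algorithm 5.1.** Put $\delta=1/\ell$. The bounds $E$ and $\rho$ on the current plan $\mathcal P$ are updated as in the proof below.

1. Obtain $F$ and $\mathcal P$ from Theorem 3.2 with $\mu\equiv1$, $F_0=\emptyset$, $\beta=r$, $\varepsilon=1/10$, and its other parameters equal to one.
2. While $j=|F|-r\ge64$, do the following.
   - (a) Round $\mathcal P$ to a hard plan $\mathcal H$, keeping $\mathcal P$. Set $Y=\emptyset$.
   - (b) While $|Y|<520j$ and (5.1) is feasible, add a batch to $Y$.
   - (c) If $|Y|\ge520j$, replace $F$ and $\mathcal P$ using Lemma 4.4, and go to line 4.
   - (d) Otherwise, remove $Y$ and its atoms. A column that loses mass less than $\delta$ rescales its remaining atoms. Refit the other lost masses by Theorem 3.2, with $F_0=F\setminus Y$, radius parameter $\rho+2$, and
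   $$\beta=\lfloor|Y|-j/2\rfloor,\quad\varepsilon=1/20800,\quad\Delta=2+480\delta E,\quad\eta=33\delta.$$
3. While $|F|>r$, find by SDP a center whose removal leaves a full plan within the bounds of Theorem 4.3(ii) for $\delta=1/2$. Remove it and adopt that plan.
4. Round $\mathcal P$ to a hard plan and return it.

The algorithm reports failure if a step in line 1, 2(d) or 3 is infeasible.

**Theorem 5.1.** *Algorithm 5.1 runs in expected polynomial time. If there is a hard plan of error at most $1$ with at most $r$ centers, it returns a hard plan of error $O(\ell^4)$ with at most $r$ centers.*

*Proof.* Line 1 gives $j\le2r$, error $O(1)$ and radius $O(1)$.

*Progress.* Suppose that line 2(d) is reached, so that $|Y|<520j$ and (5.1) is infeasible. Let $\beta'$ and $D$ be given by Theorem 4.3. By part (ii) and (2.4), the indicator of $D$ satisfies all constraints of (5.1) except possibly the first. Hence $|D|<j/4$, and
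$$\beta'<|Y|+\frac{|Y|}{2080}-\frac{3j}4\le|Y|-\frac j2.$$
By part (i), the call in line 2(d) is feasible. The new number of centers is at most
$$r+j-|Y|+(1+5\varepsilon)(|Y|-j/2)+1\le r+\frac j2+\frac j8+1\le r+\frac{3j}4.$$
There are therefore at most $\ell$ rounds.

*Error.* In line 2(d), the error bound becomes
$$\frac{E}{1-\delta}+O(\Delta)=(1+O(\delta))E+O(1).$$
Since $\delta=1/\ell$, we have $E=O(\ell)$ and $\Delta=O(1)$ in all rounds. These bounds do not depend on $\rho$.

*Radius.* The family $\mathcal X_2$ from line 2(d) has squared radius $O(\ell)$. Start with $\rho=c_2\ell$. For a large absolute constant $c_2$, the assumptions of Theorem 4.3 hold in all rounds, and (2.3) gives $\Gamma_{\rho+2}(\mathcal X_2)\le\delta$. The new plan then satisfies
$$\Gamma_{\rho+2}\le\frac1{1-\delta}+\frac{33\delta}{\varepsilon}+\delta=1+O(\delta).$$
By (2.3), we may replace $\rho$ by $(1+O(\delta))(\rho+2)$. Thus $\rho=O(\ell)$ and $L=O(\ell^2)$ in all rounds.

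*Termination.* Suppose that line 2(c) is executed. The plan $\mathcal H$ has error $O(\ell^3)$. The set $Y$ is a union of at most $4160$ batches, whose plans together have error and squared radius $O(\ell^3)$. Lemma 4.4 deletes at least $j$ centers and leaves error and squared radius $O(\ell^3)$.

Otherwise, line 3 is reached with $j<64$. While $j\ge1$, apply Theorem 4.3(ii) with $Y=\emptyset$ and $\delta=1/2$, enlarging $\rho$ to $\sqrt{10E}$ if necessary. The set $D$ is nonempty, and a constant map $h$ shows that some center can be removed. Each removal multiplies $E+\rho^2$ by at most a constant, so this sum remains $O(\ell^2)$.

In both cases, line 4 gives error $O(\ell^4)$. The hypothesis was used only to prove feasibility. The bounds on the number of steps and on the success probabilities hold for every input, which gives the running time. ∎

### 5.2. Deriving the factors for all Q-norms

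**Theorem 5.2.** *There is a randomized algorithm with the following property. Given a rational $m\times n$ matrix $A$ and $0<r<n$, it returns a polynomial-size list $\mathcal L\subset\Omega$ such that, for every $Z^*\in\Omega$, some $Z\in\mathcal L$ satisfies (1.2). With exact SDP and spectral decomposition steps, its expected running time is polynomial. For every Q-norm,*
$$\min_{Z\in\mathcal L}\|AZ\|_Q\le\alpha\min_{Z\in\Omega}\|AZ\|_Q,\qquad\alpha=O(\ln^2 2r).$$
*Each $Z\in\mathcal L$ comes with $C\in\mathbb O_+^{n\times r}$ such that $CC^\top=I-ZZ^\top$. The factor $B=AC$ is nonnegative whenever $A$ is.*

*Proof.* We first convert plans to factors. A hard plan with at most $r$ centers gives a nonnegative coefficient matrix with at most one nonzero entry per row. Normalize its nonzero columns to obtain $C$. If $C$ has fewer than $r$ columns, append the coordinate vector of a zero row, or split a column with at least two nonzero entries. Repeat until $C\in\mathbb O_+^{n\times r}$, and let $Z\in\Omega$ be its orthogonal complement. If $R$ is the residual matrix of the plan, then $AZ=RZ$, so $(AZ)(AZ)^\top\preceq RR^\top$.

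If the nonzero columns of $A$ lie on at most $r$ rays, this gives $AZ=0$ and we are done. Otherwise, every factorization either fits a nonzero column by zero or fits two columns with different directions by one ray. Hence, for all $Z^*\in\Omega$,
$$\|AZ^*\|_2\ge\zeta:=\min_{a_i\ne0}|a_i|\,\sin(\varphi/2),$$
where $\varphi$ is the least positive angle between nonzero columns. The number $\ln(\|A\|_F/\zeta)$ is polynomially bounded in the input length.

Consider all profiles with the following properties.

- The entries are integer powers of two and are constant on each block $2^u\le k<2^{u+1}$.
- They satisfy $\zeta^2\le\lambda_1\le2\|A\|_F^2$ and $\lambda_r\ge\lambda_1/(2r)$.

By monotonicity, there are at most $8r^2$ profiles for each $\lambda_1$. This enumeration follows the idea in [6].

Let $U$ contain $r$ leading left singular vectors of $A$, after padding $A$ with zero rows if necessary. Run Algorithm 5.1 on $U^\top A$ for each profile, and let $\mathcal L$ consist of the resulting matrices $Z$.

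Fix $Z^*\in\Omega$ and put $s_k=\sigma_k^2(AZ^*)$. Let $\lambda_k$ be $\max\{s_{2^{\lfloor\log_2k\rfloor}},s_1/r\}$ rounded up to a power of two. This is one of the enumerated profiles, and for $k\le r$,
$$s_k\le\lambda_k,\qquad\Lambda_k\le2\sum_{i\le k}s_{\lceil i/2\rceil}+2s_1\le6\sum_{i\le k}s_i.$$
By [8, Lemma 2.1], $I-Z^*Z^{*\top}=C^*C^{*\top}$ for some $C^*\in\mathbb O_+^{n\times r}$. This gives a hard plan for $U^\top A$ of error at most one. By Theorem 5.1, some $Z\in\mathcal L$ satisfies
$$\sum_{i\le k}\sigma_i^2(U^\top AZ)\le O(\ell^4)\sum_{i\le k}s_i.$$
This also holds for $k>r$, because $U^\top AZ$ has rank at most $r$.

Since $AC^*C^{*\top}$ has rank at most $r$, Weyl's inequality gives
$$\sigma_i\big((I-UU^\top)AZ\big)\le\sigma_{r+i}(A)\le\sigma_i(AZ^*).$$
The matrix $Z^\top A^\top AZ$ is the sum of the Gram matrices of $U^\top AZ$ and $(I-UU^\top)AZ$. Subadditivity of $\|\cdot\|_{(k)}$ proves (1.2). Symmetric gauge functions are monotone under weak majorization [4], which gives the statement for Q-norms. ∎

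The next bound extends the estimate of [8, Theorem 2.4] to all Q-norms and to a computable point.

**Corollary 5.3.** *Let $A=A_0+N$ be rational, where $A_0=B_0C_0^\top$ has rank $r$ and $C_0\in\mathbb O_+^{n\times r}$. Let $Z_0$ be an orthogonal complement of $C_0$, and let $Z$ minimize $\|AZ\|_Q$ over $\mathcal L$. Then*
$$\|ZZ^\top-Z_0Z_0^\top\|_Q\le\sqrt2\,(1+\alpha)\,\|N\|_Q/\sigma_r(A_0).$$

*Proof.* We have $\|AZ\|_Q\le\alpha\|AZ_0\|_Q\le\alpha\|N\|_Q$, and so $\|A_0Z\|_Q\le(1+\alpha)\|N\|_Q$. Also $C_0^\top Z=B_0^\dagger A_0Z$ and $\|B_0^\dagger\|_2=1/\sigma_r(A_0)$. By the CS decomposition, the nonzero singular values of $ZZ^\top-Z_0Z_0^\top$ are those of $C_0^\top Z$, each taken twice. This repetition multiplies a Q-norm by at most $\sqrt2$. ∎

## 6. Lower bounds

This section shows that the factor in Theorem 5.2 cannot be constant under standard complexity assumptions, and that a list is necessary. Both facts come from one construction.

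Let $R_1,\dots,R_s$ be nonempty subsets of $\{1,\dots,u\}$, and let $1\le t\le s$. For a choice of $t$ of these sets, let $\chi_v$ be the number of chosen sets that contain $v$. The *congestion* of the choice is $\max_v\chi_v$. Let $\chi^*$ be its minimum.

Let $q$ be the power of two with $u\le q<2u$. A Hadamard matrix gives $h_1,\dots,h_q\in\{\pm1\}^u$ with $\sum_gh_gh_g^\top=qI$. Put $\eta=qs$, and define vectors in $\mathbb R^s\times\mathbb R^u$ by
$$o_f=(16\eta\,\mathbf e_f,\mathbf 1),\qquad p_{fg}=o_f+(0,\,h_g\circ\mathbf 1_{R_f}),$$
where $\circ$ is the entrywise product.

The matrix $A$ has $q$ copies of each $o_f$, and one column $8\eta p$ for each distinct vector $p$ among the $p_{fg}$. Let $r_0$ be the number of these vectors, and put $r=r_0+s-t$. Then $A$ is a nonnegative integer matrix and $r\le s(q+1)$.

**Lemma 6.1.** *(i) Every choice of $t$ sets gives an ONMF whose residual $R$ satisfies $RR^\top\preceq q\operatorname{diag}(0,\chi)$.*

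*(ii) Every ONMF with $\|R\|_2\le\eta$ gives a choice of $t$ sets such that row $s+v$ of $R$ has squared norm at least $q\chi_v/4$ for every $v$.*

*In particular, $q\chi^*/4\le\min_{Z\in\Omega}\|AZ\|_2^2\le q\chi^*$.*

*Proof.* (i) Use as centers all vectors $p$ and the vectors $o_f$ of the sets not chosen. For a chosen set $R_f$, fit the $g$th copy of $o_f$ by $p_{fg}$. These copies contribute $q\operatorname{diag}(0,\mathbf 1_{R_f})$.

(ii) Every column of $R$ has length at most $\eta$. Thus each $p$ is within $1/8$ of a point $p'$ on its ray, and each copy of $o_f$ is within $\eta$ of a point on its ray. At such a point, coordinate $f$ is at least $15\eta$, while the other coordinates among the first $s$ are at most $\eta$. A ray therefore serves only one index $f$. The ratio of two such points on the same ray lies in $[15/17,17/15]$.

Two distinct vectors $p$ with the same $f$ take the values $0$ and $2$ in some coordinate, so they cannot share a ray. Hence the vectors $p$ occupy $r_0$ rays, and the other rays serve at most $s-t$ indices. Choose $t$ of the remaining indices.

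For a chosen $f$, each copy of $o_f$ is fitted by some $\theta p'_{fg}$ with $15/17\le\theta\le17/15$. For $v\in R_f$, the corresponding coordinate of this point is at most $17/120$ or at least $225/136$. It thus differs from $1$ by at least $1/2$. Summing over the copies proves (ii).

The last assertion follows because $q\chi^*\le\eta^2$. ∎

We use the reduction of Bhattacharya, Chalermsook, Mehlhorn and Neumann [5, Sections 2–3]. For every sufficiently large integer $c$, it maps a 3-SAT formula with $N$ variables to a set system of size $N^{O(c)}$, provided $c\le N$. Satisfiable formulas give $\chi^*=1$, and unsatisfiable formulas give $\chi^*\ge c$. The reduction is randomized in general. For constant $c$, the hypercube partition system described there makes it deterministic and polynomial.

**Theorem 6.2.** *The following statements hold for nonnegative integer matrices $A$.*

*(i) It is NP-hard to approximate (1.1) in the spectral norm within any constant factor.*

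*(ii) A polynomial-time algorithm with factor $o(\sqrt{\ln r/\ln\ln r})$ in that norm would give, for every $a>0$, a randomized algorithm for 3-SAT with running time $2^{O(N^a)}$.*

*(iii) For infinitely many $r$, there is a matrix $A$ for which every $Z\in\Omega$ loses at least a constant multiple of $r^{1/6}$ in the spectral norm or in the Frobenius norm.*

*Proof.* Lemma 6.1 turns the gap $c$ into a gap $\sqrt c/2$ for (1.1). Constant values of $c$ give (i).

For (ii), take $c=\lfloor N^{a/2}\rfloor$. Then $\ln r=O(c\ln N)$, so a factor $o(\sqrt{\ln r/\ln\ln r})$ is $o(\sqrt c)$ for fixed $a$. It decides satisfiability in time $N^{O(c)}=2^{O(N^a)}$.

For (iii), take $t$ copies of $\{1\}$ and $t$ disjoint sets of size $t$ that avoid $1$. Then $r=O(t^3)$. By Lemma 6.1(i), the optimal squared spectral and Frobenius norms are at most $q$ and $qt$.

If $\|R\|_2>\eta$, the claim is clear. Otherwise, the choice in Lemma 6.1(ii) contains at least $t/2$ sets of one kind. Hence $\|R\|_2^2\ge qt/8$ or $\|R\|_F^2\ge qt^2/8$. In either case the loss is at least $\sqrt{t/8}$. ∎

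## 7. Conclusions

The null-space model of ONMF admits an approximate analogue of the Eckart–Young–Mirsky theorem for Q-norms. One polynomial-size list of factorizations, each with inner dimension exactly $r$, is optimal within $O(\ln^2 2r)$ for all these norms. In the spectral norm a constant factor is NP-hard, and some power of $\ln r$ is necessary unless 3-SAT has subexponential randomized algorithms.

We have not determined the best exponent, which under that assumption lies between $1/2$ and $2$. The result does not cover the nuclear norm, and for the Frobenius norm alone the constant factor of [7] is better. The constants in Algorithm 5.1 are large, and we make no claim about its practical performance.
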